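# A Short Proof of Bayesian Learning in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the sequential learning model of Acemoglu, Dahleh, Lobel and Ozdaglar (2011), in which Bayesian agents guess a binary state from conditionally i.i.d. private signals and the actions of independently drawn sets of predecessors. Their main theorem states that unbounded private beliefs and expanding observations imply asymptotic learning in every equilibrium. We give a short, self-contained proof of this theorem under its original hypotheses. Each agent is compared with two fixed rules, which copy a neighbour unless the private signal strongly favours one designated state. A weighted sum of the two comparisons is a linear inequality between error probabilities, and its upper limit gives the theorem. The proof uses no social beliefs, no nonlinear improvement function, and no continuity or compactness argument.

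*Key words:* Social learning, Social networks, Improvement principle, Unbounded beliefs

*JEL Codes:* C72, D83

## 1. INTRODUCTION

Why should a society find the truth when each member sees only some of the choices made before her own? Think of a sequence of buyers choosing between two products. A buyer can always repeat the purchase of the last acquaintance who bought one. Once in a while, her own evidence is so strong that she does better to disregard that purchase. If such corrections are passed on, mistakes ought to die out.

Acemoglu, Dahleh, Lobel and Ozdaglar (2011), henceforth ADLO, turn this intuition into a theorem. Their Theorem 2 has two hypotheses. Private beliefs are *unbounded*: signals can favour either state arbitrarily strongly. Observations are *expanding*: for any fixed date, late agents are very likely to observe someone who acted after it. The conclusion is that, in every equilibrium, the probability of a correct action tends to one. This extends the result of Smith and Sørensen (2000) for agents who see the whole history, the setting of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992).

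The difficulty is that the gains from correction shrink as decisions become more accurate, so accuracy might stall below one. Earlier proofs exclude this by bounding the gain from an optimal use of the private signal. The optimal threshold for overruling others depends on how reliable they are, and this dependence has to be controlled.

We hold the threshold fixed instead. Let $e_n$ be the error probability of agent $n$, and let $c_n$ be her error probability if she copies her most recent neighbour. Under unbounded beliefs, we show that for each $\delta>0$ there is a finite constant $M\ge 1$, independent of $n$, such that

$$
M e_n\le (M-1)c_n+\delta. \tag{1.1}
$$

Expanding observations give $\limsup c_n\le\limsup e_n$. Hence $\limsup e_n\le\delta$ for every $\delta>0$, which is the theorem. The complete proof takes less than a page.

The idea of bounding an agent's pay-off by imitation plus a correction is the *improvement principle*. ADLO develop it for networks, building on Banerjee and Fudenberg (2004) and on the imitation arguments of Bala and Goyal (1998) and Gale and Kariv (2003). Their proof uses ten lemmas to solve the problem of an agent with one neighbour and to construct a continuous, increasing improvement function. It then iterates this function. Their Lemma A5 already splits the gain into two terms, one for each direction of correction, but with thresholds that vary with the neighbour. Lobel and Sadler (2015) extend the method to bounded beliefs and correlated neighbourhoods.

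The simplest earlier route that we know is the continuity and compactness approach of Kartik, Lee, Liu and Rappoport (2024). Zhao (2026, Section 3.1 and Appendix D.3) gives a concise version, which examines agents whose pay-offs approach the lower limit. Our use of the upper limit of errors is the same device. What we remove is the analysis of the value of a private signal as a function of the agent's belief. Section 4.2 makes the comparison step by step.

The rules that we use come from hypothesis testing with finite memory. Cover (1969) retains a decision until extreme evidence overturns it. Hellman and Cover (1970) study time-invariant rules and use randomization to balance the two directions of revision. Our weights play the part of that randomization. For agents arranged in a line, Papastavrou and Athans (1992) prove the learning result, and Ho, Tay, Quek and Chong (2015, Lemma 4) record the linear recursions, one for each state, that hold when agents follow a common rule. Equilibrium agents need not follow such a rule, and optimality bounds only their error averaged over states. Our contribution is to observe that two fixed rules yield a linear inequality in this average alone, which is therefore valid in every equilibrium of ADLO's model.

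We do not treat ADLO's results on bounded beliefs. In particular, Chen (2026) shows that their other principal result, Theorem 4, is false as published.

Sections 2 and 3 set out the model and definitions. Section 4 states the theorem, compares the proofs and records two by-products. Section 5 offers closing remarks, and Appendix A gives all proofs.

## 2. MODEL

The model is that of ADLO. A state $\theta\in\{0,1\}$ takes each value with probability $1/2$. Agents $n=1,2,\ldots$ act in turn. Agent $n$ chooses $x_n\in\{0,1\}$ and earns one if $x_n=\theta$ and zero otherwise.

Agent $n$ receives a private signal $s_n$ with values in a metric space. Given $\theta$, the signals are independent with common law $\mathbb F_\theta$. The laws $\mathbb F_0$ and $\mathbb F_1$ are distinct and mutually absolutely continuous. They may have atoms.

Agent $n$ also sees the identities and actions of the agents in her *neighbourhood* $B(n)\subseteq\{1,\ldots,n-1\}$, a possibly empty random set with law $\mathbb Q_n$. The neighbourhoods are mutually independent, and jointly independent of the state and signals. The *network topology* $\{\mathbb Q_n\}$ is otherwise arbitrary and is commonly known.

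## 3. EQUILIBRIUM STRATEGIES

### 3.1. *Equilibrium and asymptotic learning*

A strategy of agent $n$ is a measurable map from her information

$$
I_n=\big(s_n,\ B(n),\ (x_k)_{k\in B(n)}\big)
$$

to an action. We write $\mathbb P$ for the probability measure induced by the strategy profile under consideration, and set $e_n=\mathbb P(x_n\ne\theta)$.

**Definition 1.** *An equilibrium is a profile in which every agent's strategy maximizes her expected pay-off, the other strategies being fixed. It exhibits asymptotic learning if $e_n\to0$.*

Agent $n$'s strategy has no effect on the joint law of $(\theta,I_n)$. In equilibrium, however ties are broken, we therefore have

$$
e_n\le\mathbb P(z\ne\theta)\quad\text{for every action $z$ that is a measurable function of $I_n$.} \tag{3.1}
$$

This is the only property of equilibrium that we use.

### 3.2. *Unbounded private beliefs*

The *private belief* after signal $s$ is $p(s)=\mathbb P(\theta=1\mid s_n=s)$. This function is the same for all agents.

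**Definition 2.** *Private beliefs are unbounded if, for every $r>0$, both $\{p(s_1)\le r\}$ and $\{p(s_1)\ge1-r\}$ have positive probability.*

Equivalently, the support of the private belief has end points 0 and 1. For $\delta>0$ and a state $j$, define the set of *strong signals for $j$* by

$$
A_j=\big\{s:\ \mathbb P(\theta\ne j\mid s_n=s)\le\delta\,\mathbb P(\theta=j\mid s_n=s)\big\}. \tag{3.2}
$$

Thus $A_0=\{p\le r\}$ and $A_1=\{p\ge1-r\}$, where $r=\delta/(1+\delta)$.

## 4. MAIN RESULTS

### 4.1. *Asymptotic learning under expanding observations*

Let $b(n)=\max B(n)$ be the most recent neighbour of agent $n$, with $b(n)=0$ if $B(n)$ is empty.

**Definition 3.** *Observations are expanding if $\mathbb Q_n(b(n)<K)\to0$ as $n\to\infty$, for each $K\in\mathbb N$.*

**Theorem 1** (ADLO, Theorem 2). *If private beliefs are unbounded and observations are expanding, then every equilibrium exhibits asymptotic learning.*

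*Proof.* Given in Appendix A. ‖

The intuition is as follows. For each state $j$, consider the rule "choose $j$ after a strong signal for $j$, and otherwise copy the most recent neighbour". Let $a_j=\mathbb F_j(A_j)$. The rule repairs a fraction $a_j$ of the errors that copying makes in state $j$. It introduces a new error with probability at most $\delta a_j\mathbb P(\theta=j)$.

Both effects carry the factor $a_j$. Once we divide by it and add over the two states, the repairs sum to $c_n$, however the neighbour's errors are split between states. The new errors sum to at most $\delta$. This gives (1.1) with

$$
M=\frac1{\mathbb F_0(A_0)}+\frac1{\mathbb F_1(A_1)}. \tag{4.1}
$$

The constant $M$ is large when strong signals are rare, but it cancels in the limit.

### 4.2. *Comparison with the compactness argument*

Specialized to this model, the argument in Zhao (2026), which follows the approach of Kartik et al. (2024), has five steps.

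1. Use imitation to show that observed actions alone asymptotically secure the lower limit of equilibrium pay-offs.
2. Introduce the social belief $q_n$, the posterior given those actions. Write the gain from the private signal as $\mathbb E\,g(q_n)$, where $g(q)$ is the value of a signal at belief $q$.
3. Use strong signals to show that $g>0$ on $(0,1)$.
4. Show that $g$ is continuous, and hence bounded away from zero on compact subsets of $(0,1)$.
5. Along a subsequence attaining the lower limit, deduce that $\mathbb E\,g(q_n)\to0$, that social beliefs concentrate near 0 and 1, and that pay-offs tend to one.

Our proof keeps Step 1 and the calculation behind Step 3. It performs that calculation without conditioning on the observed actions. Steps 2, 4 and 5 are then replaced by the addition of two inequalities.

The saving comes from not insisting on an improvement. When $c_n<\delta$, inequality (1.1) is weaker than the imitation bound $e_n\le c_n$. Accepting this loss lets the same two rules serve every agent, and the loss disappears when $\delta$ is sent to zero at the end.

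### 4.3. *Two by-products*

Because (1.1) is linear, it can be iterated along random paths. Define $D(0)=0$ and $D(n)=1+D(b(n))$. Thus $D(n)$ counts the agents on the chain $n,b(n),b(b(n)),\ldots$ of most recent neighbours.

**Proposition 1.** *Suppose that private beliefs are unbounded. Fix $\delta>0$ and let $M$ be given by (4.1). For every network topology, every equilibrium and every $n$,*

$$
e_n\le\delta+\tfrac12\,\mathbb E\Big[(1-1/M)^{D(n)}\Big].
$$

*Proof.* Given in Appendix A. ‖

The signals enter this bound only through $M$, and the network only through the law of $D(n)$. For instance, if every agent after the first observes her immediate predecessor, then $e_n\le\delta+\frac12\exp(-n/M)$ for every $\delta>0$. We do not claim that the bound is sharp. Rates of learning in this model are studied by Lobel, Acemoglu, Dahleh and Ozdaglar (2009).

Nor does the argument depend on there being two states. It also proves the following statement, which is contained in the results of Kartik et al. (2024).

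**Proposition 2.** *Modify the model to allow finite sets of states and actions, any full-support prior, and any common pay-off $u(x,\theta)$. Suppose that observations are expanding and that $\mathbb P(s_1\in A_j)>0$ for every state $j$ and every $\delta>0$, with $A_j$ as in (3.2). Then, in every equilibrium,*

$$
\mathbb E\,u(x_n,\theta)\to\mathbb E\max_x u(x,\theta).
$$

*Proof.* Given in Appendix A. ‖

## 5. CONCLUSION

In ADLO's model, learning under unbounded beliefs and expanding observations follows from the fact that each agent does at least as well as two fixed rules. One never needs to work out what an agent infers from her neighbours.

The method does rely on signals that can single out each state. With more than two states, Kartik et al. (2024) obtain learning under a weaker joint condition on preferences and information, called excludability. We have not obtained their result by a linear argument.

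## APPENDIX A: MAIN PROOFS

***Proof of Theorem 1.*** Fix an equilibrium and $\delta>0$. Let $A_j$ be as in (3.2) and put $a_j=\mathbb F_j(A_j)$. Integrating the inequality in (3.2) over the event $\{s_n\in A_j\}$ gives

$$
\mathbb P(s_n\in A_j,\ \theta\ne j)\le\delta\,\mathbb P(s_n\in A_j,\ \theta=j)=\delta a_j\,\mathbb P(\theta=j). \tag{A1}
$$

That event has positive probability because beliefs are unbounded, so (A1) forces $a_j>0$. Put $M=1/a_0+1/a_1$.

Set $x_0=0$, so that $e_0=1/2$. Let $y_n=x_{b(n)}$ and $c_n=\mathbb P(y_n\ne\theta)$. Since $y_n$ is determined by the neighbourhoods and $s_1,\ldots,s_{n-1}$, it is independent of $s_n$ given $\theta$.

For either $j$, agent $n$ could choose $j$ when $s_n\in A_j$ and $y_n$ otherwise. Relative to $y_n$, this rule removes an error on $\{s_n\in A_j,\ \theta=j,\ y_n\ne\theta\}$, and it can add one only on $\{s_n\in A_j,\ \theta\ne j\}$. By (3.1), conditional independence and (A1),

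$$
e_n\le c_n-a_j\,\mathbb P(y_n\ne\theta,\ \theta=j)+\delta a_j\,\mathbb P(\theta=j). \tag{A2}
$$

Divide by $a_j$ and sum over $j$ to obtain

$$
Me_n\le(M-1)c_n+\delta. \tag{A3}
$$

Let $\bar e=\limsup_n e_n$. Since $b(n)$ is independent of $(\theta,x_0,\ldots,x_{n-1})$, we have, for every $K$,

$$
c_n=\sum_{k=0}^{n-1}\mathbb Q_n(b(n)=k)\,e_k\le\mathbb Q_n(b(n)<K)+\sup_{k\ge K}e_k. \tag{A4}
$$

Let $n\to\infty$ and then $K\to\infty$. Expanding observations give $\limsup_n c_n\le\bar e$. As $M\ge1$, (A3) now yields $M\bar e\le(M-1)\bar e+\delta$, that is, $\bar e\le\delta$. Since $\delta>0$ was arbitrary, $e_n\to0$. ‖

***Proof of Proposition 1.*** Neither (A3) nor (A4) uses expanding observations. With $\rho=1-1/M$, they give

$$
e_n-\delta\le\rho\sum_{k=0}^{n-1}\mathbb Q_n(b(n)=k)\,(e_k-\delta).
$$

We show by induction that $e_n-\delta\le\frac12\mathbb E[\rho^{D(n)}]$. This holds for $n=0$ because $e_0=1/2$. For $k<n$, the variable $D(k)$ is determined by $B(1),\ldots,B(k)$ and is therefore independent of $b(n)$. If the claim holds for all $k<n$, then

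$$
e_n-\delta\le\tfrac12\sum_{k=0}^{n-1}\mathbb Q_n(b(n)=k)\,\mathbb E\big[\rho^{1+D(k)}\big]=\tfrac12\,\mathbb E\big[\rho^{D(n)}\big],
$$

which completes the induction. ‖

***Proof of Proposition 2.*** Let $\ell(x,\theta)=\max_{x'}u(x',\theta)-u(x,\theta)$, and rescale $u$ so that $0\le\ell\le1$. Take any fixed action as $x_0$, keep $y_n=x_{b(n)}$, and redefine $e_n=\mathbb E\,\ell(x_n,\theta)$ and $c_n=\mathbb E\,\ell(y_n,\theta)$. Fix $\delta>0$. As before, (A1) holds and $a_j>0$ for each state $j$.

Agent $n$ could choose an action optimal in state $j$ when $s_n\in A_j$, and $y_n$ otherwise. This rule has zero loss on $\{s_n\in A_j,\ \theta=j\}$ and loss at most one on $\{s_n\in A_j,\ \theta\ne j\}$. Optimality, conditional independence and (A1) give

$$
e_n\le c_n-a_j\,\mathbb E\big[\ell(y_n,\theta)\mathbf 1_{\{\theta=j\}}\big]+\delta a_j\,\mathbb P(\theta=j).
$$

Dividing by $a_j$ and summing over states gives (A3) with $M=\sum_j1/a_j$. Since $0\le e_k\le1$, the last paragraph of the proof of Theorem 1 applies unchanged, and $e_n\to0$. ‖
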